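# On the Exact High-SNR Optimality of Equally Spaced Scalar Inputs under a Small MMSE Disturbance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dytso et al. studied the largest mutual information over a Gaussian channel when the minimum mean square error (MMSE) at an unintended receiver is constrained. For scalar inputs, their upper and lower bounds are $O(\log\log\frac1{\mathsf{MMSE}})$ apart.

This paper solves the scalar problem exactly in a high-SNR regime. Let $\theta$ be the permitted residual interference-to-noise ratio, and let $\kappa$ be the ratio of the intended to the unintended receiver's SNR. Fix $\epsilon\in(0,1)$, any sufficiently small $\theta$, and any $\kappa$ between $\epsilon$ and $(1-\epsilon)/(\theta\log\frac1\theta)$. As the SNRs grow, a Gaussian rounded to an equally spaced grid is optimal with a gap that tends to zero. The upper end of this range of $\kappa$ is asymptotically sharp.

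For small $\theta$ and every $\kappa\ge1$, mixed inputs are shown to be optimal at high SNR to within $O(\sqrt\theta\log\frac1\theta)$. As a consequence, no scalar input can remove the $\log\log$ gap to the upper bound of Dytso et al.

## I. Introduction

A real input $X$ reaches an intended and an unintended receiver through

$$Y=\sqrt{\mathsf{snr}}\,X+Z,\qquad Y_0=\sqrt{\mathsf{snr}_0}\,X+Z_0,$$

where the noises are standard Gaussian and independent of $X$. Write $I(X,\mathsf{snr})=I(X;Y)$ and $\mathrm{mmse}(X,\mathsf{snr})=\mathbb E[(X-\mathbb E[X|Y])^2]$. The unintended receiver subtracts its estimate of $X$, so its MMSE measures the interference that remains. This leads to the following problem [1], [2].

**Definition 1** (*Scalar max-I problem*). For $\beta\in(0,1]$,

$$\mathcal C_1:=\sup\Big\{I(X,\mathsf{snr}):\ \mathbb E[X^2]\le1,\ \ \mathrm{mmse}(X,\mathsf{snr}_0)\le\mathsf{MMSE}:=\frac{\beta}{1+\beta\,\mathsf{snr}_0}\Big\}.$$

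Dytso et al. [1] bounded $\mathcal C_1$ from below with *mixed inputs* [3], which are sums of a pulse-amplitude modulation (PAM) symbol and an independent Gaussian. These inputs come within $O(\log\log\frac1{\mathsf{MMSE}})$ of the upper bound in [1]. We ask how much of that gap a better input could recover, and when the Gaussian component is needed.

The MMSE is concave in the input law, so Definition 1 is not a convex program. First-order conditions therefore do not certify optimality, and a global argument is required.

### A. Notation

Logarithms are natural. The standard Gaussian density and tail are $\phi$ and $Q$. The total mass of a measure $\mu$ is $|\mu|$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. For functions, $f\sim g$ means $f/g\to1$.

### B. On the Choice of Parameters

We use

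$$\theta:=\mathsf{snr}_0\cdot\mathsf{MMSE},\qquad L:=\log\frac1\theta,\qquad \kappa:=\frac{\mathsf{snr}}{\mathsf{snr}_0}.$$

Thus $\theta$ is the power of the residual interference relative to the noise. With $W=\sqrt{\mathsf{snr}_0}\,X$,

$$\mathcal C_1=\sup\{I(W,\kappa):\ \mathbb E[W^2]\le\mathsf{snr}_0,\ \ \mathrm{mmse}(W,1)\le\theta\}.\tag{1}$$

All inputs below are described in this scaling. *High SNR* means $\mathsf{snr}_0\to\infty$ with $\theta$ and $\kappa$ fixed.

## II. Past Work and Paper Contributions

Bustin and Shamai solved the vector version of Definition 1 in the limit of infinite length.

**Proposition 1** ([2, Theorem 3]). For $\kappa\ge1$, the limiting value per dimension is

$$\mathcal C_\infty=\tfrac12\log(1+\mathsf{snr}_0)+\tfrac12\log\big(1+(\kappa-1)\theta\big).$$

The scalar upper bound of [1, Proposition 5] improves on $\mathcal C_\infty$ by sharpening an MMSE bound on a subinterval of $[\frac23\mathsf{snr}_0,\mathsf{snr}_0]$. It therefore lies at most $\frac12\log\frac32$ below $\mathcal C_\infty$. The dependence of the converse on the input length was later improved in [4]; see also the survey [5]. We know of no published result that determines the high-SNR constant term of $\mathcal C_1$ at a fixed $\theta\in(0,1)$.

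We use the following identities, rescaled to match (1).

**Proposition 2** ([1, Proposition 6]). Let $W=U+\sqrt v\,X_G$, where $U$ has finite variance and $X_G$ is an independent standard Gaussian. Then

$$I(W,\kappa)=I\Big(U,\frac{\kappa}{1+\kappa v}\Big)+\frac12\log(1+\kappa v),\qquad \mathrm{mmse}(W,1)=\frac{v+\mathrm{mmse}(U/\sqrt{1+v},1)}{1+v}.$$

The closest optimality result known to us is due to Girish, Shamai and Telatar [6]. Under an input entropy constraint, they identify the optimal input as the SNR grows by maximizing the minimum distance, which leads to a discrete Gaussian. In that limit the ratio of spacing to noise diverges, and nearest-neighbor asymptotics such as those of [7] govern the answer. In our problem this ratio stays fixed, so every term of the MMSE contributes to the limit.

Our converse borrows a strategy from the theory of crystallization: charge for defects, and use convexity near the periodic configuration. See Ventevogel [8], Gardner and Radin [9], Theil [10], and the review [11]. The theorems in [8]–[10] concern identical particles with pair interactions. Here the input need not be discrete, its masses are free, and the interaction involves any number of points.

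### A. Contributions and Paper Outline

Section III states the results, which concern small $\theta$ and large $\mathsf{snr}_0$.

- Theorem 1 gives the exact high-SNR value of $\mathcal C_1$ for $\epsilon\le\kappa\le(1-\epsilon)/(\theta L)$.
- Theorem 2 shows that mixed inputs are optimal at high SNR to within $O(L\sqrt\theta)$, for every $\kappa\ge1$.
- Proposition 4 shows that the threshold $1/(\theta L)$ is sharp.
- Proposition 5 shows that the $\log\log$ gap of [1] is unavoidable for the upper bound used there.

Section IV proves the converses through an inequality for inputs confined to an interval. The supporting estimates are proved in the appendices.

## III. Main Results

For $a>0$, let $\vartheta_a(y)=\sum_{k\in\mathbb Z}\phi(y-ka)$, and define

$$\mathsf m(a):=\mathbb E\big[\mathrm{Var}(Z\mid Z\bmod a)\big]=1-\int_0^a\frac{(\vartheta_a')^2}{\vartheta_a},$$

$$\mathsf H(a):=H\big(\lfloor Z/a\rfloor\ \big|\ Z\bmod a\big)=\frac12\log(2\pi e)+\int_0^a\vartheta_a\log\vartheta_a.$$

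These are the MMSE and the equivocation of an infinite PAM with spacing $a$. If $U$ takes values in $a\mathbb Z$, then $U+Z$ determines $Z\bmod a$. Hence

$$\mathrm{mmse}(U,1)\le\mathsf m(a),\qquad H(U\mid U+Z)\le\mathsf H(a).\tag{2}$$

Appendix C shows that, as $a\to\infty$,

$$\mathsf m(a)\sim\sqrt{\tfrac\pi2}\,a\,e^{-a^2/8},\qquad \mathsf m'(a)\sim-\tfrac a4\,\mathsf m(a),\qquad \mathsf H(a)+|\mathsf H'(a)|=O(e^{-a^2/10}).\tag{3}$$

For small $\theta$, let $d_\theta$ be the largest solution of $\mathsf m(d)=\theta$. By (3), $d_\theta^2=8L+O(\log L)$.

### A. max-I problem: achievability

**Proposition 3.** Suppose $a\ge4$, $v\ge0$, $\mathsf m(a)+v\le\theta$ and $\mathsf{snr}_0\ge4a^2$. Let $U$ be a centered Gaussian with standard deviation $\sqrt{\mathsf{snr}_0}-a$, rounded to the nearest point of $a\sqrt{1+v}\,\mathbb Z$. Then $W=U+\sqrt v\,X_G$ is feasible in (1), and

$$I(W,\kappa)\ge\frac12\log\frac{2\pi e\,\mathsf{snr}_0(1+\kappa v)}{a^2(1+v)}-\mathsf H\left(a\sqrt{\frac{\kappa(1+v)}{1+\kappa v}}\right)-\frac{2a}{\sqrt{\mathsf{snr}_0}}.$$

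*Proof.* See Appendix A.

### B. max-I problem: exact high-SNR solution

**Theorem 1.** For every $\epsilon\in(0,1)$ there is a $\theta_0(\epsilon)>0$ with the following property. If

$$\theta\le\theta_0(\epsilon),\qquad \mathsf{snr}_0\ge40L,\qquad \epsilon\le\kappa\le\frac{1-\epsilon}{\theta L},$$

then

$$\left|\,\mathcal C_1-\frac12\log\frac{2\pi e\,\mathsf{snr}_0}{d_\theta^2}+\mathsf H(\sqrt\kappa\,d_\theta)\right|\le5\Big(\frac L{\mathsf{snr}_0}\Big)^{1/3}.\tag{4}$$

The lower bound is achieved by the input of Proposition 3 with $a=d_\theta$ and $v=0$.

*Proof.* See Section IV-B.

The error in (4) vanishes at high SNR for each fixed $\theta$. In the range of the theorem, therefore,

$$\lim_{\mathsf{snr}_0\to\infty}\Big[\tfrac12\log(1+\mathsf{snr})-\mathcal C_1\Big]=\log(\sqrt\kappa\,d_\theta)-h\big(Z\bmod\sqrt\kappa\,d_\theta\big).$$

The right side is the capacity of a scalar modulo-lattice channel [12]. It is the exact price of the disturbance constraint.

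### C. max-I problem: the role of the Gaussian component

Define

$$R_{\rm mix}:=\max_{a\ge d_\theta}\ \frac12\log\frac{2\pi e\,\mathsf{snr}_0\,\big(1+\kappa(\theta-\mathsf m(a))\big)}{a^2}.\tag{5}$$

**Theorem 2.** There is an absolute $\theta_1>0$ such that, for $\theta\le\theta_1$, $\mathsf{snr}_0\ge40L$ and all $\kappa\ge1$,

$$|\mathcal C_1-R_{\rm mix}|\le CL\sqrt\theta+5\Big(\frac L{\mathsf{snr}_0}\Big)^{1/3}.$$

The lower bound is achieved by the input of Proposition 3, with $a$ a maximizer in (5) and $v=\theta-\mathsf m(a)$.

*Proof.* See Section IV-B.

**Proposition 4** (*Sharpness of the threshold*). Fix $\epsilon\in(0,1)$. If $\theta$ is small enough, $\mathsf{snr}_0\ge40L$ and $\kappa\ge(1+\epsilon)/(\theta L)$, then

$$\mathcal C_1\ge\frac12\log\frac{2\pi e\,\mathsf{snr}_0}{d_\theta^2}+\frac{\epsilon^2}{20L}-5\Big(\frac L{\mathsf{snr}_0}\Big)^{1/3}.$$

In particular, (4) fails at high SNR for these $\kappa$.

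*Proof.* See Appendix B.

The scheme in [1] switches on its Gaussian component at $\mathsf{snr}=\mathsf{snr}_0$. At high SNR and small $\theta$, Theorem 1 and Proposition 4 show that this component first becomes useful much later, at

$$\mathsf{snr}\sim\frac1{\mathsf{MMSE}\cdot\log(1/\theta)}.$$

### D. max-I problem: the log log gap

**Proposition 5.** Under the hypotheses of Theorem 2,

$$\mathcal C_\infty-\mathcal C_1=\frac12\log\frac{4L}{\pi e}+O\left(\frac{\log L}L+\Big(\frac L{\mathsf{snr}_0}\Big)^{1/3}\right).$$

*Proof.* See Appendix B.

If also $\mathsf{snr}_0\le1/\theta$, then $L\le\log\frac1{\mathsf{MMSE}}\le2L$. In that range, every feasible scalar input falls short of the upper bound of [1] by at least $\frac12\log\log\frac1{\mathsf{MMSE}}-O(1)$. This matches the gap in [1, Proposition 8], including the coefficient $\frac12$.

## IV. Properties of the Information–MMSE Trade-off on an Interval

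In this section and in Appendices C–E, $\epsilon\in(0,1)$ is fixed and $d$ is sufficiently large in terms of $\epsilon$. Asymptotic notation refers to $d\to\infty$. It is uniform in the input, in the length of the interval, and in $\kappa\ge\epsilon$.

Let $\mu$ be a finite, compactly supported measure, and let $W$ have law $\mu/|\mu|$. Let $f_\mu$ be the convolution of $\mu$ with the $\mathcal N(0,1/\kappa)$ density, and let $h_\kappa=\frac12\log(2\pi e/\kappa)$. Define

$$\mathcal M(\mu):=|\mu|\,\mathrm{mmse}(W,1),$$

$$\mathcal E(\mu):=|\mu|\big(\log|\mu|-I(W,\kappa)\big)=\int f_\mu\log f_\mu+|\mu|\,h_\kappa.$$

For a discrete measure $\nu=\sum_{k=1}^Nw_k\delta_{x_k}$ with $x_1<\dots<x_N$, define in the same way $\mathcal H(\nu):=|\nu|\,H(W\mid\sqrt\kappa W+Z)$. Then

$$\mathcal E(\nu)=\sum_kw_k\log w_k+\mathcal H(\nu).$$

All three functionals are set to zero at the zero measure, and all are superadditive. For $\mathcal M$ and $\mathcal H$, this holds because conditioning reduces MMSE and entropy. For $\mathcal E$, it follows from the superadditivity of $x\log x$.

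We call $g_k=x_{k+1}-x_k$ the *gaps* of $\nu$. For $\mathcal F\in\{\mathcal M,\mathcal H\}$, let $\mathcal F[i,j]$ be the value of $\mathcal F$ on atoms $i,\dots,j$. It is zero when there are fewer than two atoms. By telescoping,

$$\mathcal F(\nu)=\sum_{i<j}\mathcal F_{ij},\qquad \mathcal F_{ij}:=\mathcal F[i,j]-\mathcal F[i+1,j]-\mathcal F[i,j-1]+\mathcal F[i+1,j-1].\tag{6}$$

**Proposition 6.** Suppose all weights lie in $[\frac12,2]$ and all gaps lie in $[d-1,d+1]$. Put $r=j-i$.

1. The term $\mathcal M_{ij}$ and its first and second partial derivatives in the weights and gaps have absolute value at most $e^{-r^2d^2/10}$. The same holds for $\mathcal H_{ij}$ with the bound $e^{-\kappa r^2d^2/10}$.
2. If all weights equal $w$ and all gaps equal $g$, then $\mathcal M_{ij}$ and $\mathcal H_{ij}$ depend on $(i,j)$ only through $r$. Their sums over all $r\ge1$ are $w\,\mathsf m(g)$ and $w\,\mathsf H(\sqrt\kappa g)$, respectively.
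3. For neighbors with weights $w,w'$ and gap $g$,
$$\mathcal M_{i,i+1}=b(w,w',g):=g\,e^{-g^2/8}A(w,w',1/g),$$
where $A$ is smooth on $(0,\infty)^2\times\mathbb R$ and $A(w,w',0)=\sqrt{\pi ww'/2}$.

*Proof.* See Appendix C.

We choose the Lagrange multiplier $\Lambda=\Lambda_\kappa(d)$ that makes the spacing $d$ stationary:

$$\frac{\partial}{\partial g}\Big[\mathsf H(\sqrt\kappa g)+\Lambda\,\mathsf m(g)\Big]_{g=d}=-\frac1d,\qquad \sigma:=\mathsf H(\sqrt\kappa d)+\Lambda\,\mathsf m(d).\tag{7}$$

We also allow $\kappa=\infty$, which means that $\mathsf H$ and $\mathcal H$ are deleted. Thus $\Lambda_\infty(d)=-1/(d\,\mathsf m'(d))$. By (3), uniformly in $\kappa\in[\epsilon,\infty]$,

$$\Lambda\sim\frac4{d^2\,\mathsf m(d)},\qquad \Lambda\le e^{d^2/8},\qquad \sigma\sim\frac4{d^2}.\tag{8}$$

We call $[x_k,x_{k+1}]$ a *bond*. It is *regular* if $w_k,w_{k+1}\in[\frac12,2]$ and $|g_k-d|\le12/d$. The next result treats inputs whose atoms are already well separated.

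**Proposition 7.** Let $\kappa\in[\epsilon,\infty]$. Let $\nu$ be a discrete measure on $[0,T]$ with arbitrary positive weights and all gaps at least $d-1$. Let $\Gamma$ be the length of the part of $[0,T]$ not covered by regular bonds. Then

$$\sum_kw_k\log w_k+\mathcal H(\nu)+\Lambda\mathcal M(\nu)-(1+\sigma)|\nu|+\frac Td\ \ge\ \frac\Gamma{2d^3}-2.\tag{9}$$

*Proof.* See Appendix D.

To reduce a general input to this case, we use constraints that hold for the risk function of any estimator.

**Proposition 8.** Let $\psi$ be bounded and measurable, and let $\rho(x)=\mathbb E[(\psi(x+Z)-x)^2]$. Call $u$ *good* if $\rho(u)\le\tau:=d^2/\Lambda$.

1. If $u$ is good, then $\rho''\ge2(1-\omega)$ on $[u-1,u+1]$, where $\omega:=C\sqrt\tau$.
2. The distance between two good points is either at most $2/d$ or at least $d-1$.
3. Suppose $u<u'$ are good, $u'-u\le d+12/d$, and $x\in[u+\frac12,u'-\frac12]$. Then $\rho(x)\ge(1-o(1))\min(x-u,u'-x)^2$.

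*Proof.* See Appendix E.

The central inequality is the following.

**Proposition 9.** Let $W$ be any random variable with values in an interval of length $T$.

1. If $\Lambda=\Lambda_\kappa(d)$ and $\epsilon\le\kappa\le(2-\epsilon)\Lambda$, then
$$I(W,\kappa)-\Lambda\big(\mathrm{mmse}(W,1)-\mathsf m(d)\big)\le\log\frac Td-\mathsf H(\sqrt\kappa d)+\frac{3d}T.$$
2. If $\Lambda=\Lambda_\infty(d)$ and $1\le\kappa<\infty$, then the same left side is at most
$$\log\frac Td+G+O(\sqrt\tau)+\frac{3d}T,\qquad G:=\max_{v\ge0}\Big[\frac12\log(1+\kappa v)-\Lambda v\Big].$$

### A. Proof of Proposition 9

Take the interval to be $[0,T]$, and let $\mu$ be $T/d$ times the law of $W$. Let $\rho$ be the risk function of $\psi(y)=\mathbb E[W\mid W+Z=y]$. In each part, $\sigma$, $\tau$ and $G$ are those associated with that part's multiplier. In particular, $G=0$ in part 1 and $\sigma=\Lambda\mathsf m(d)$ in part 2.

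For measures $\lambda\le\mu$, define the superadditive functional

$$\mathcal L(\lambda):=\mathcal E(\lambda)+\int(\Lambda\rho-1-\sigma)\,d\lambda.$$

Since $|\mu|=T/d$,

$$\mathcal L(\mu)+\frac Td=\frac Td\Big[\log\frac Td-I(W,\kappa)+\Lambda\,\mathrm{mmse}(W,1)-\sigma\Big].\tag{10}$$

It therefore suffices to bound $\mathcal L(\mu)$ from below.

*Step 1: extracting atoms.* Choose a maximal set of good points of $[0,T]$ whose mutual distances exceed $1$. Around each chosen point $u$, place the *window* $[u-1,u+1]$. The windows contain every good point of $[0,T]$, and they are disjoint by Proposition 8.2.

*Accept* a window $J$ if $\mu(J)>0$ and $\int_J\rho\,d\mu\le\tau\mu(J)$. Let $\mu_1$ be the restriction of $\mu$ to the accepted windows. Let $w_k$, $x_k$ and $v_k$ be the mass, mean and variance of $\mu$ on the $k$-th accepted window $J_k$, and set $\nu=\sum_kw_k\delta_{x_k}$. By Proposition 8.1,

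$$\int_{J_k}\rho\,d\mu\ge w_k\big(\rho(x_k)+(1-\omega)v_k\big).$$

Hence each $x_k$ is good. By Proposition 8.2, it lies within $2/d$ of the center of its window, and all gaps of $\nu$ are at least $d-1$. Since $\psi$ is also an estimator for the prior $\nu$,

$$\int\rho\,d\mu_1\ge\mathcal M(\nu)+(1-\omega)\sum_kw_kv_k.\tag{11}$$

Let $\mu_2$ be the restriction of $\mu-\mu_1$ to the regular bonds of $\nu$, and let $\mu_3=\mu-\mu_1-\mu_2$.

The center of a rejected window is at distance at least $d-1$ from every $x_k$. Every point of a regular bond is within $d/2+1$ of some $x_k$. So no rejected window meets a regular bond. Both $\mu_3$ and $\mu_2+\mu_3$ thus consist of whole rejected windows and of points that are not good, which gives

$$\int\rho\,d\lambda\ge\tau|\lambda|\qquad\text{for }\lambda=\mu_3\text{ and }\lambda=\mu_2+\mu_3.\tag{12}$$

*Step 2: mass with large risk.* If a measure $\lambda'$ has mass $w$ and variance $v$, the Gaussian capacity bound gives

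$$\mathcal E(\lambda')\ge w\log w-\frac w2\log(1+\kappa v).\tag{13}$$

By (8) and the definition of $G$,

$$\tfrac12\log(1+\kappa d^2)\le\tfrac12\log(1+\kappa/\Lambda)+\tfrac12\log(\Lambda d^2)\le G+1+\tfrac12\log(\Lambda d^2)\le G+\tfrac{d^2}4.$$

Suppose $\lambda$ satisfies (12) and is carried by $K$ disjoint intervals of length at most $d$, with masses $q_1,\dots,q_K$. Apply (13) on each interval. Using $\Lambda\tau=d^2$ and $q\log q+sq\ge-e^{-s}$, we obtain

$$\mathcal L(\lambda)+G|\lambda|\ge\sum_{j=1}^K\Big(q_j\log q_j+\frac{d^2}2q_j\Big)\ge-Ke^{-d^2/2}.\tag{14}$$

*Step 3: proof of part 1.* We claim that

$$\mathcal L(\mu_1+\mu_2)\ge\mathcal E(\nu)+\Lambda\mathcal M(\nu)-(1+\sigma)|\nu|.\tag{15}$$

This is trivial if $\nu=0$. Otherwise, put $\ell(x)=\mathbb E[\log f_\nu(x+Z/\sqrt\kappa)]+h_\kappa$. Since $|\mu_1+\mu_2|\ge|\nu|$, the inequality $f\log(f/f_\nu)\ge f-f_\nu$ yields

$$\mathcal E(\mu_1+\mu_2)\ge\int\ell\,d(\mu_1+\mu_2).$$

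The function $\log f_\nu(y)+\kappa y^2/2$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Hence $\ell(x)+\kappa x^2/2$ is convex, and

$$\int(\ell+\Lambda\rho)\,d\mu_1\overset{a)}\ge\mathcal E(\nu)+\Lambda\mathcal M(\nu)+\Big(\Lambda(1-\omega)-\frac\kappa2\Big)\sum_kw_kv_k\overset{b)}\ge\mathcal E(\nu)+\Lambda\mathcal M(\nu).$$

Here a) uses Jensen's inequality on each window, the identity $\int\ell\,d\nu=\mathcal E(\nu)$, and (11). Step b) uses $\kappa\le(2-\epsilon)\Lambda$.

For $\mu_2$-almost every $x$, the nearest atom $x_k$ satisfies $w_k\ge\frac12$ and $|x-x_k|\ge\frac12$. Keeping only that atom in $f_\nu$ gives $\ell(x)\ge\log w_k-\frac\kappa2(x-x_k)^2$. By Proposition 8.3,

$$\ell(x)+\Lambda\rho(x)\ge-\log2+\Big(\frac\epsilon2-o(1)\Big)\frac\Lambda4\ge1+\sigma.$$

This proves (15).

The measure $\mu_3$ is carried by the irregular bonds and at most two end intervals. Each irregular bond has length at least $d-1$, so (14) applies with $K\le3\Gamma/d+2$. Combining (9), (14) and (15) gives

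$$\mathcal L(\mu)+\frac Td\ge\frac\Gamma{2d^3}-2-\Big(\frac{3\Gamma}d+2\Big)e^{-d^2/2}\ge-3.$$

Part 1 now follows from (10).

*Step 4: proof of part 2.* Put $G'=G-\frac12\log(1-\omega)$, so that $G'=G+O(\sqrt\tau)$. For every $v\ge0$,

$$\tfrac12\log(1+\kappa v)-\Lambda(1-\omega)v\le G'.$$

Applying (13) on each accepted window, and then (11), we get

$$\mathcal L(\mu_1)\ge\sum_kw_k\log w_k+\Lambda\mathcal M(\nu)-(1+\sigma+G')|\nu|.$$

Now use the $\kappa=\infty$ case of (9). Apply (14) to $\mu_2+\mu_3$, with $K\le T/d+1$. The result is

$$\mathcal L(\mu)+\frac Td\ge-3-\frac Td\big(G'+e^{-d^2/2}\big).$$

Since $e^{-d^2/2}\le\sqrt\tau$, part 2 follows from (10). ∎

### B. Proofs of Theorems 1 and 2

Let $W$ be feasible in (1). Reveal to both receivers $W'=W+\Xi$, where $\Xi$ is independent and uniform on $[-T/2,T/2]$. Given $W'$, the input lies in an interval of length $T$, and the average conditional MMSE is at most $\theta$. Moreover,

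$$I(W,\kappa)\le I(W;W')+I(W;\sqrt\kappa W+Z\mid W'),$$

$$I(W;W')\le\frac12\log\frac{2\pi e(\mathsf{snr}_0+T^2/12)}{T^2}.$$

Apply Proposition 9 conditionally on $W'$, with $T=3(d\,\mathsf{snr}_0)^{1/3}$. For this choice, $T^2/(24\,\mathsf{snr}_0)+3d/T\le2(d^2/\mathsf{snr}_0)^{1/3}$. Therefore

$$\mathcal C_1\le\frac12\log\frac{2\pi e\,\mathsf{snr}_0}{d^2}+\Lambda\big(\theta-\mathsf m(d)\big)+2\Big(\frac{d^2}{\mathsf{snr}_0}\Big)^{1/3}+\begin{cases}-\mathsf H(\sqrt\kappa d)&\text{in part 1},\\ G+O(\sqrt\tau)&\text{in part 2}.\end{cases}\tag{16}$$

*Theorem 1.* Take $d=d_\theta$. For small $\theta$ we have $d^2\le10L$, and (8) gives $2\Lambda\sim1/(\theta L)$. The hypothesis on $\kappa$ thus implies $\kappa\le(2-\epsilon)\Lambda$, and (16) gives the upper bound.

Proposition 3 with $a=d$ and $v=0$ gives the lower bound, because $\mathsf{snr}_0\ge4d^2$ and $2d/\sqrt{\mathsf{snr}_0}\le5(L/\mathsf{snr}_0)^{1/3}$.

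*Theorem 2.* Take $\epsilon=\frac12$. Let $d$ be a maximizer in (5), which exists because the objective tends to $-\infty$. Put $v=\theta-\mathsf m(d)$ and $\Lambda=\Lambda_\infty(d)$. The first-order condition for (5) is

$$\frac{\kappa}{2(1+\kappa v)}\le\Lambda,\qquad\text{with equality if }v>0.$$

This is also the optimality condition for the concave maximization that defines $G$. Hence $G+\Lambda v=\frac12\log(1+\kappa v)$.

The condition further gives $v\le1/(2\Lambda)\le d^2\mathsf m(d)$, so $\mathsf m(d)\le\theta\le(1+d^2)\mathsf m(d)$. It follows that $d^2=8L+O(\log L)$ and $\sqrt\tau=O(L\sqrt\theta)$. The upper bound is now (16).

For the lower bound, use Proposition 3 with $a=d$. Since $\kappa\ge1$, the argument of $\mathsf H$ there is at least $d$. By (3), that term is $O(\sqrt\theta)$, as is $\log(1+v)$. ∎

## V. Conclusion

For a small fixed residual interference level $\theta$ and $\epsilon\le\kappa\le(1-\epsilon)/(\theta L)$, an equally spaced input solves the scalar max-I problem exactly at high SNR. Beyond the threshold $1/(\theta L)$, a Gaussian component gives a strict gain, and mixed inputs are optimal to within $O(L\sqrt\theta)$. In these regimes the mixed-input structure used in [1] is essentially optimal once it is shaped and tuned, and the $\log\log$ gap comes from the upper bound.

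We have not made $\theta_0(\epsilon)$ explicit. The proof does not identify the maximizer at finite SNR, and it does not decide whether equally spaced inputs remain optimal for $\theta$ close to one.

## Appendix A: Proof of Proposition 3

Since $v\le\theta<1$ and $a\ge4$, the triangle inequality gives

$$\sqrt{\mathbb E[W^2]}\le(\sqrt{\mathsf{snr}_0}-a)+\frac a{\sqrt2}+1\le\sqrt{\mathsf{snr}_0}.$$

By Proposition 2 and (2), $\mathrm{mmse}(W,1)\le(v+\mathsf m(a))/(1+v)\le\theta$. So $W$ is feasible.

Given $U$, the Gaussian that was rounded lies in an interval of length $a\sqrt{1+v}$. Hence

$$H(U)\ge\frac12\log\frac{2\pi e(\sqrt{\mathsf{snr}_0}-a)^2}{a^2(1+v)}\ge\frac12\log\frac{2\pi e\,\mathsf{snr}_0}{a^2(1+v)}-\frac{2a}{\sqrt{\mathsf{snr}_0}}.$$

Insert this in the first identity of Proposition 2, and bound the equivocation of $U$ by (2). ∎

## Appendix B: Proofs of Propositions 4 and 5

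*Proposition 4.* For $0\le v\le\epsilon\theta/4$, let $a(v)\ge d_\theta$ solve $\mathsf m(a)=\theta-v$. By (8), as $\theta\to0$,

$$\frac{d}{dv}\log a(v)=\Lambda_\infty(a(v))=\frac{1+o(1)}{2L(\theta-v)}\le\frac{1+\epsilon/3+o(1)}{2L\theta}.$$

At $v=\epsilon\theta/4$ we therefore have

$$\frac12\log(1+\kappa v)-\log\frac{a(v)}{d_\theta}\ge\frac\epsilon{8L}\Big((1+\epsilon)-\Big(1+\frac\epsilon3\Big)-o(1)\Big)\ge\frac{\epsilon^2}{16L}.$$

The claim follows from Theorem 2, since $L\sqrt\theta=o(1/L)$.

*Proposition 5.* Uniformly in $\kappa$,

$$R_{\rm mix}=\frac12\log\frac{2\pi e\,\mathsf{snr}_0(1+\kappa\theta)}{8L}+O\Big(\frac{\log L}L\Big).$$

For the upper bound, use $a\ge d_\theta$ and $\mathsf m(a)\ge0$ in (5). For the lower bound, take $a=d_{\theta/L}$, for which $a^2=8L+O(\log L)$.

Proposition 1 gives $\mathcal C_\infty=\frac12\log(\mathsf{snr}_0(1+\kappa\theta))+O(\theta+1/\mathsf{snr}_0)$. Subtract the two expressions and apply Theorem 2. ∎

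## Appendix C: Proof of Proposition 6 and of (3)

*Part 1.* First let $\kappa=1$. Fix $x_i=0$, and put $D=x_j$, $S=1+|y|+D$ and $p_k=w_k\phi(y-x_k)$. For a set of atoms, let $P=\sum p_k$ and $\bar x=\sum p_kx_k/P$. Then $\mathcal M$ and $\mathcal H$ are the integrals over $y$ of

$$\sum_kp_k(x_k-\bar x)^2\qquad\text{and}\qquad\sum_kp_k\log\frac P{p_k}.$$

Adjoin to a nonempty set an atom at $x$ with weighted likelihood $p$, and put $z=\log P-\log p$. The two integrands increase, respectively, by

$$p\,\frac{(x-\bar x)^2}{1+e^{-z}}\qquad\text{and}\qquad p\,\chi(z),\quad\chi(z):=\log(1+e^z)+e^z\log(1+e^{-z}).\tag{17}$$

The logistic function and its first two derivatives are bounded. Also $\chi'(z)=e^z\log(1+e^{-z})\in[0,1]$, $|\chi''|\le1$ and $\chi(z)\le C+|z|$.

At fixed $y$, the first and second partial derivatives of each $\log p_k$ in the weights and gaps are at most $CS$ in absolute value. Those of $\log P$ and $\bar x$ are combinations of moments under the probabilities $p_k/P$, so they are bounded by $CS^3$. In addition, $|z|\le CS^2$ and $|x-\bar x|\le S$. Hence each expression in (17), and each of its first two partial derivatives, is bounded by $CS^Cp$.

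The integrand of $\mathcal F_{ij}$ is a difference of two increments from adjoining atom $i$. It is also a difference of two increments from adjoining atom $j$. (Adjoining an atom to the empty set contributes zero.) Both bounds therefore apply, and the integrand and its first two partial derivatives are bounded by

$$CS^C\min(p_i,p_j)\le CS^Ce^{-D^2/8}\phi(y-D/2).$$

This justifies differentiation under the integral and gives the bound $CD^Ce^{-D^2/8}$. Since $D\ge r(d-1)$, this is at most $e^{-r^2d^2/10}$.

For $\mathcal H$ at a general $\kappa\ge\epsilon$, multiply all positions by $\sqrt\kappa$. The new span satisfies $D\ge\sqrt\kappa\,r(d-1)$. The chain rule contributes a factor of at most $1+\kappa\le D^2$, which is absorbed in $D^C$.

*Part 2.* By homogeneity, take $w=1$. By (6) and part 1, the sum over $r$ equals $\lim_{N\to\infty}\mathcal F[1,N]/N$. By (2), this limit is at most the claimed value.

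For the reverse inequality, note that the increments (17) are nonnegative. Consider a bond with at least $k$ atoms on each side. The integral over $y$ in that bond is at least the one computed from the nearest $2k$ atoms alone. By monotone convergence, the latter tends to $\mathsf m(g)$ or $\mathsf H(\sqrt\kappa g)$ as $k\to\infty$. Let $N\to\infty$ and then $k\to\infty$.

*Part 3.* Place the atoms at $\mp g/2$ and substitute $z=gy$ in $g^2\int p_1p_2/(p_1+p_2)\,dy$. This gives the stated form with

$$A(w,w',u)=\int\frac{ww'\,\phi(uz)}{we^{-z/2}+w'e^{z/2}}\,dz.$$

Smoothness follows by dominated convergence. The value at $u=0$ follows from $\int dz/(2\cosh(z/2))=\pi$.

*Equation (3).* Parts 1 and 2 with $\kappa=1$ show that $\mathsf m(g)-b(1,1,g)$ and its derivative are $O(e^{-2d^2/5})$ at $g=d$. They also show that $\mathsf H(d)$ and $\mathsf H'(d)$ are $O(e^{-d^2/10})$. Together with part 3, this proves (3). ∎

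## Appendix D: Proof of Proposition 7

The case $\nu=0$ is immediate, so let $N\ge1$. Put

$$\eta(w):=w\log w-(1+\sigma)w+1\ \ge\ 1-e^\sigma\ \ge\ -5/d^2,$$

and write $g_k=d+4t_k/d$. The left side of (9) equals

$$\sum_{k=1}^N\eta(w_k)+\sum_{k=1}^{N-1}\frac{4t_k}{d^2}+\mathcal H(\nu)+\Lambda\mathcal M(\nu)-1+\frac{x_1+T-x_N}d.\tag{18}$$

Call a bond *linked* if both of its weights lie in $[\frac12,2]$ and $t_k\le3$. The regular bonds are the linked bonds with $t_k\ge-3$.

Cutting all other bonds partitions the atoms into pieces to which Proposition 6 applies. By superadditivity and (6), the quantity (18) is at least

$$\sum_kB_k+\sum_{i<j}V_{ij}-1-\frac5{d^2}+\frac{x_1+T-x_N}d.\tag{19}$$

The second sum runs over pairs in a common piece, and

$$B_k:=\frac{\eta(w_k)+\eta(w_{k+1})}2+\frac{4t_k}{d^2}+\Lambda\,b(w_k,w_{k+1},g_k)\,\mathbf 1\{\text{bond }k\text{ is linked}\},$$

$$V_{ij}:=\mathcal H_{ij}+\Lambda\mathcal M_{ij}\,\mathbf 1\{j-i\ge2\}.$$

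By Proposition 6.1 and (8), $V_{ij}$ and its first two partial derivatives in the variables $(w_k,t_k)$ are bounded by $\zeta_r:=2e^{-\epsilon r^2d^2/20}$, where $r=j-i$. Set $\zeta:=e^{-\epsilon d^2/30}$. Then $\sum_rr^2\zeta_r=o(\zeta)$.

*Irregular bonds.* We show that each has $B_k\ge g_k/d^3$. Drop the index $k$. There are three cases.

- One weight lies outside $[\frac12,2]$. By convexity, $\eta\ge0.15$ at that weight. Since $g\ge d-1$, we get $B\ge0.07+g/d-1\ge g/d^3$.
- We have $t>3$. Then $B\ge(4t-5)/d^2\ge t/d^2\ge g/d^3$.
- The bond is linked and $t<-3$. Since $g\ge d-1$, we have $(d^2-g^2)/8\ge0.99|t|$. Proposition 6.3 and (8) give $\Lambda b\ge1.9\,e^{0.99|t|}/d^2$. Hence
$$B\ge\frac{1.9\,e^{0.99|t|}-4|t|-5}{d^2}\ge\frac1{d^2}\ge\frac g{d^3}.$$

*Regular runs: convexity.* Fix a maximal run of $n\ge1$ consecutive regular bonds. Let $F$ be the sum of all $B_k$ and $V_{ij}$ contained in it. We view $F$ as a function on the box $w_k\in[\frac12,2]$, $|t_k|\le3$.

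By Proposition 6.3 and (8),

$$\frac{d^2}4\Lambda\,b(w,w',d+4t/d)\longrightarrow\sqrt{ww'}\,e^{-t}$$

uniformly on the box, together with the first two derivatives. The second $t$-derivative of the limit is bounded below, and $\eta''\ge\frac12$. So the Hessian form of $B_k$ in a direction $(\dot w,\dot w',\dot t)$ is at least

$$\frac{\dot w^2+\dot w'^2}4+\frac4{d^2}\big(c\,\dot t^2-C\dot w^2-C\dot w'^2\big)\ge\frac c{d^2}\big(\dot w^2+\dot w'^2+\dot t^2\big).$$

Every variable of $F$ occurs in some $B_k$. Every row of the Hessian of $\sum V_{ij}$ has absolute sum at most $\sum_r(r+1)(2r+1)\zeta_r=o(\zeta)$. Hence $F$ is convex on the box, for every $n$.

*Regular runs: the tangent plane.* Let $\xi_0$ be the point at which all $w_k=1$ and all $t_k=0$. Embed the run in a two-sided infinite chain. When all weights equal $w$ and all gaps equal $g$, Proposition 6.2 shows that the sum of the $B$ and $V$ terms per site is

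$$\Phi(w,g)=\eta(w)+\frac gd-1+w\big(\mathsf H(\sqrt\kappa g)+\Lambda\mathsf m(g)\big).$$

By (7), both $\Phi$ and its gradient vanish at $(1,d)$.

The value $F(\xi_0)$ differs from $n\Phi(1,d)=0$ by at most $r-1$ terms $V_{ij}$ of each range $r$. Thus $F(\xi_0)=o(\zeta)$.

By translation invariance, the derivative of the infinite chain's sum with respect to any one weight or gap equals the corresponding derivative of $\Phi$, which is zero. So $-\nabla F(\xi_0)$ is the contribution of the terms that involve the run but are not contained in it. These terms are of two kinds.

- There are at most $2r$ terms $V_{ij}$ of range $r$. Each depends on $2r+1$ variables.
- There are the two adjacent $B$ terms, each through a single weight. By symmetry, the two weight derivatives of $B$ at $(w,w',t)=(1,1,0)$ are equal. Since $\partial_w\Phi(1,d)=0$, their sum is at most $\sum_r(r+1)\zeta_r$ in absolute value.

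Therefore $\|\nabla F(\xi_0)\|_1=o(\zeta)$, uniformly in $n$. Every $\xi$ in the box has $\|\xi-\xi_0\|_\infty\le3$, so convexity gives

$$F(\xi)\ge F(\xi_0)+\nabla F(\xi_0)\cdot(\xi-\xi_0)\ge-\zeta.$$

*Summation.* Each $V_{ij}$ in (19) that is not contained in a regular run spans an irregular bond. The terms spanning a given bond total at most $\sum_rr\zeta_r\le\zeta$ in absolute value. The number of regular runs exceeds the number of irregular bonds by at most one. Hence (19) is at least

$$\sum_{k\text{ irregular}}\Big(\frac{g_k}{d^3}-2\zeta\Big)+\frac{x_1+T-x_N}d-1-\frac5{d^2}-\zeta\ \ge\ \frac\Gamma{2d^3}-2.\qquad∎$$

## Appendix E: Proof of Proposition 8

*Part 1.* Put $q(y)=\psi(u+y)-u$, so that $\int q^2\phi\le\tau$. For $j=1,2$, let $\Psi_j(z)=\int q(y)^j\phi(y-z)\,dy$. Then

$$\rho(u+z)=z^2-2z\Psi_1(z)+\Psi_2(z).$$

Let $|z|\le1$. By the Cauchy–Schwarz inequality, for $k=1,2$,

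$$|\Psi_1^{(k)}(z)|\le\sqrt\tau\left(\int\frac{\phi^{(k)}(y-z)^2}{\phi(y)}\,dy\right)^{1/2}\le C\sqrt\tau.$$

Since $\phi(y-z)\le e^2\phi(y)$ for $|y|\le2$,

$$\Psi_2''(z)=\int q(y)^2\big((y-z)^2-1\big)\phi(y-z)\,dy\ge-\int_{|y-z|\le1}q(y)^2\phi(y-z)\,dy\ge-e^2\tau.$$

Thus $\rho''(u+z)\ge2-C\sqrt\tau$.

*Parts 2 and 3.* We use a reduction to binary testing, as in Ziv and Zakai [13]. Let $\Omega_u=\{y:|\psi(y)-u|\le1/d\}$ and $\gamma=d^{-1/2}$. For good $u$, Markov's inequality, (3) and (8) give

$$\Pr(u+Z\notin\Omega_u)\le d^2\tau\le d^7e^{-d^2/8}\le Q(d/2-\gamma).$$

By the Neyman–Pearson lemma, for every $x$,

$$\Pr(x+Z\in\Omega_u)\ge1-Q\big(d/2-\gamma-|x-u|\big).\tag{20}$$

Let $u<u'$ be good points with $u'-u>2/d$. Then $\Omega_u$ and $\Omega_{u'}$ are disjoint. If $u'-u<d-2\gamma$, then (20) at the midpoint would give each of them probability greater than $\frac12$, which is impossible. This proves part 2.

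In part 3, the two arguments of $Q$ in (20), for $u$ and for $u'$, sum to at least $-2\gamma-12/d=-o(1)$. The function $Q$ is Lipschitz and satisfies $Q(s)+Q(-s)=1$. Hence

$$\Pr(x+Z\in\Omega_u\cup\Omega_{u'})\ge1-o(1).$$

On this event, $|\psi(x+Z)-x|\ge\min(x-u,u'-x)-1/d$. The minimum is at least $\frac12$, and part 3 follows. ∎

## References

[1] A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor, and S. Shamai, "On communication through a Gaussian channel with an MMSE disturbance constraint," arXiv:1603.07628, 2016; *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018. Statement numbers refer to the arXiv version.

[2] R. Bustin and S. Shamai, "MMSE of 'bad' codes," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, 2013; arXiv:1106.1017.

[3] A. Dytso, D. Tuninetti, and N. Devroye, "Interference as noise: Friend or foe?" *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[4] A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor, and S. Shamai, "On the minimum mean $p$-th error in Gaussian noise channels and its applications," arXiv:1607.01461, 2016.

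[5] A. Dytso, R. Bustin, H. V. Poor, and S. Shamai, "A view of information-estimation relations in Gaussian networks," *Entropy*, vol. 19, no. 8, art. 409, 2017.

[6] A. Girish, S. Shamai, and E. Telatar, "High signal-to-noise ratio asymptotics of entropy-constrained Gaussian channel capacity," arXiv:2601.09864, 2026.

[7] A. Alvarado, F. Brännström, E. Agrell, and T. Koch, "High-SNR asymptotics of mutual information for discrete constellations with applications to BICM," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, 2014.

[8] W. J. Ventevogel, "On the configuration of a one-dimensional system of interacting particles with minimum potential energy per particle," *Physica A*, vol. 92, 1978.

[9] C. S. Gardner and C. Radin, "The infinite-volume ground state of the Lennard-Jones potential," *J. Stat. Phys.*, vol. 20, 1979.

[10] F. Theil, "A proof of crystallization in two dimensions," *Commun. Math. Phys.*, vol. 262, 2006.

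[11] X. Blanc and M. Lewin, "The crystallization conjecture: A review," *EMS Surv. Math. Sci.*, vol. 2, 2015; arXiv:1504.01153.

[12] G. D. Forney, M. D. Trott, and S.-Y. Chung, "Sphere-bound-achieving coset codes and multilevel coset codes," *IEEE Trans. Inf. Theory*, vol. 46, no. 3, 2000.

[13] J. Ziv and M. Zakai, "Some lower bounds on signal parameter estimation," *IEEE Trans. Inf. Theory*, vol. 15, no. 3, 1969.
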